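# Prior-Independent Online Algorithms without a Small Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the time needed to compute a near-optimal prior-independent online algorithm. Hartline, Johnsen and Shah gave an approximation scheme for problems whose distributions admit a small cover. For finite-horizon ski rental with horizon $T$, stopping cost $B$ and additive error $\epsilon$, their scheme takes time $\tilde O(T^{12}\epsilon^{-3})$. First, we solve the same problem with $\tilde O(\min\{B,\epsilon^{-3}\}^{7/2})$ arithmetic operations. The bound is polylogarithmic in $T$ for fixed $\epsilon$ and polylogarithmic in $1/\epsilon$ for fixed $T$. Second, we consider general problems whose inputs are drawn independently from an unknown mixture of a fixed number $\kappa$ of known distributions, with costs at most $C$ and Bayesian optimal cost at least one. Given only oracles for best responses and expected costs, we approximate the optimal ratio within a factor $1+\epsilon$ in time $\epsilon^{-(\kappa-1)/2}\,\mathrm{poly}(T,\log(C/\epsilon))$. We prove that the exponent of $\epsilon$ is optimal in this oracle model.

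## 1 Introduction

We consider online algorithms whose input consists of $T$ independent draws from an unknown distribution. In the *prior-independent* framework, an algorithm is compared with the best online algorithm that knows the distribution. It is scored by the largest ratio of their expected costs. Optimal algorithms seldom have a closed form, so it is natural to ask how quickly they can be computed.

Hartline, Johnsen and Shah (2024), henceforth HJS, treat the question as a zero-sum game between a designer and an adversary. They replace the adversary's distributions by a finite cover and run online learning against best responses. Their Theorem 4.2 gives time $\mathrm{poly}(T,1/\epsilon)$ under four properties: a small cover, efficient best responses, efficient utility computation, and polynomially bounded utilities. Both the cover and the learning cost a power of $1/\epsilon$, and their best responses tabulate every day of the horizon.

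Our approach rests on three observations.

- On a fairly large set of distributions, all algorithms' costs may be close to polynomials of low degree. The adversary can then search this set algebraically.
- The ellipsoid method can turn these searches into priors, so the designer needs to respond only to nonnegative mixtures of distributions.
- A best response may be described, and found, with far less work than one table entry per day.

As in HJS, the principal example is finite-horizon ski rental. Each of $T$ days is good with an unknown probability $p$. On a good day the algorithm either continues (rents) at cost $1$ or stops (buys) at cost $B$. Continuing on a bad day is free, and nothing is paid after stopping.

### 1.1 Results and Technical Contributions

**Prior-Independent Ski Rental.** Let $n=\min\{B,\epsilon^{-3}\}$. We compute an algorithm whose ratio is within $\epsilon$ of optimal using $\tilde O(n^{7/2})$ arithmetic operations on $\tilde O(n)$-bit numbers (Theorem 4.1). The notation hides factors polynomial in $\log(T/\epsilon)$ and in the encoding length of the parameters. The problem is trivial unless $1<B<T$, so this improves Theorem 4.14 of HJS throughout its range.

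| Regime | HJS | This paper |
|---|---|---|
| All parameters | $\tilde O(T^{12}\epsilon^{-3})$ | $\tilde O(\min\{B,\epsilon^{-3}\}^{7/2})$ |
| Fixed $\epsilon$ | $\tilde O(T^{12})$ | $\mathrm{polylog}(T)$ |
| Fixed $T$ | $\tilde O(\epsilon^{-3})$ | $\mathrm{polylog}(1/\epsilon)$ |
| Fixed $B$ | $\mathrm{poly}(T,1/\epsilon)$ | $\mathrm{polylog}(T/\epsilon)$ |

In particular, the problem has a fully polynomial approximation scheme even when $T$ and $B$ are written in binary. We also show that the optimal ratio is at most $1+3B^{-1/3}$ whenever $B\ge27$.

**General Online Problems.** Suppose that inputs come from an unknown mixture of $\kappa$ known distributions, with $\kappa$ fixed. Suppose also that costs lie in $[0,C]$ and the Bayesian optimal cost is at least one. This setting includes the class of all distributions on an alphabet of size $\kappa$.

We show that neither a small cover nor polynomially bounded utilities need be assumed. Best responses and expected costs suffice for a $(1+\epsilon)$-approximation in time $\epsilon^{-(\kappa-1)/2}\,\mathrm{poly}(T,\log(C/\epsilon))$ (Theorem 3.4). For binary inputs the dependence on $\epsilon$ is $\epsilon^{-1/2}$, up to logarithms. A matching oracle lower bound holds even under all four properties of HJS (Theorem 3.6). The power of $1/\epsilon$ disappears if we are also given a polynomially long list containing a Bayesian optimal algorithm for every mixture.

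**The Common Framework.** Both upper bounds use Theorem 3.1. It replaces the cover by an *atlas*: a family of cells on each of which the payoff has low approximate rank. Theorem 4.2 of HJS is the rank-one case.

### 1.2 Related Work

To our knowledge, the bounds of HJS are the best previous ones for these problems. Guo et al. (2024) apply their framework to forecast aggregation by constructing a cover. Aradillas Fernández et al. (2025) compute minimax statistical decisions by multiplicative weights (Freund and Schapire, 1999), with an iteration count proportional to $\epsilon^{-2}$. Hartline and Johnsen (2021) give lower bounds on prior-independent ratios. Cui and Dinitz (2026) and Kim and Fan (2026) study a different model of ski rental, in which the algorithm receives a predicted distribution of the season's length.

The optimization tools behind Theorem 3.1 are established. Hellerstein et al. (2019) solve games from best responses by the ellipsoid method when one player has few strategies. Lemma 3.2 is a form of the accuracy certificates of Nemirovski et al. (2010), which Cox et al. (2017) apply to large structured games. Our outer loop follows the idea of approachability (Blackwell, 1956). The finite-dimensional treatment of polynomial games goes back to Dresher et al. (1950); see also Parrilo (2006). The exponent $(\kappa-1)/2$ parallels the approximation of convex bodies by polytopes (Dudley, 1974). Hazan and Koren (2016) prove other lower bounds for games with best-response oracles.

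For ski rental, HJS characterize the Bayesian optimal algorithm and prove that best responses are monotone in the number of good days. We give short proofs of the versions we need. Our truncation uses the geometric stopping law of Karlin et al. (1994), scaled down as in learning-augmented ski rental (Purohit et al., 2018). We evaluate threshold algorithms by the boundary-crossing recursion of Noé (1972), with fast convolution as in Moscovich and Nadler (2017). The cube root in Lemma 4.4 reflects the familiar balance between sampling cost and decision error in minimax sequential testing (see Adusumilli, 2025).

Section 2 fixes notation. Section 3 presents the framework and the results for general problems, and Section 4 treats ski rental. The main upper bounds are assembled in the text, and the remaining proofs are in the appendices.

## 2 Robust Algorithm Design

Let $\mathcal A$ be a class of deterministic online algorithms and $\mathcal F$ a class of distributions over inputs of length $T$. Write $A(F)$ for the expected cost of $A$ under $F$. The Bayesian optimal cost $\mathrm{OPT}(F)=\min_A A(F)$ is assumed positive. The adversary's payoff is
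$$u(A,F)=A(F)/\mathrm{OPT}(F).$$
It extends linearly to randomized algorithms, and to finitely supported nonnegative measures $\mu$ on $\mathcal F$. The total mass of $\mu$ is $|\mu|$.

**Definition 1.** The *ratio* of a randomized algorithm $A'$ is $\sup_F u(A',F)$, and $\beta$ is the infimum of all ratios. An algorithm is *$\epsilon$-optimal* if its ratio is at most $\beta+\epsilon$. It is *$(1+\epsilon)$-approximate* if its ratio is at most $(1+\epsilon)\beta$.

Since $\beta\ge1$, the first guarantee implies the second. Throughout, $0<\epsilon<1$. When we restrict $\mathcal A$ or $\mathcal F$, we keep the original payoff $u$. Appendix A states the published results that we use.

## 3 Efficient Computation of Robust Algorithms

Fix a tolerance $\eta<1$ that is a power of two, and positive integers $m,r,U$. Put $d=mr$ and $\ell=\log(2dU/\eta)$. The framework asks for four properties.

**Property 1 (Small-Atlas).** The class $\mathcal F$ is a union of cells $\mathcal F_1,\dots,\mathcal F_m$. Each cell has maps $a_c:\mathcal A\to[0,U]^r$ and $f_c:\mathcal F_c\to[-U,U]^r$ such that
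$$|u(A,F)-\langle a_c(A),f_c(F)\rangle|\le\eta\qquad\text{for all }F\in\mathcal F_c.$$
This is required only of the algorithms returned in Property 3. The vector $a(A)=(a_1(A),\dots,a_m(A))$ is the *profile* of $A$.

**Property 2 (Local Search).** Given a cell $c$, a vector $x\in[0,U]^r$ and a level $b>0$, a routine does one of two things. It returns $F\in\mathcal F_c$ with $\langle x,f_c(F)\rangle\ge b$, or it correctly reports that $\langle x,f_c(F)\rangle\le b+\eta$ throughout the cell.

**Property 3 (Best Response).** Given a measure $\mu\ge0$ on distributions returned by local search, a routine returns $A$ with $u(A,\mu)\le\inf_{A_0\in\mathcal A}u(A_0,\mu)+\eta|\mu|$.

**Property 4 (Profile Computation).** For returned $A$ and $F$, the vectors $a(A)$ and $f_c(F)$ can be computed to $O(\ell)$ binary digits.

A cover gives an atlas with $r=1$. Take $f_c\equiv1$, let $a_c(A)$ be the payoff at the center of the cell, and let local search return that center whenever $x\ge b$. The following theorem therefore contains Theorem 4.2 of HJS.

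**Theorem 3.1.** *Under Properties 1–4, a $7\eta$-optimal algorithm can be computed. Up to factors polynomial in $r$ and $\ell$, the computation uses:*

- *$m^2$ best responses, each to a measure with $m$ atoms, together with their profiles;*
- *$m^3$ local searches and evaluations of $f_c$;*
- *$m^7$ further arithmetic operations on $m^2$-bit numbers.*

*The output is a mixture of returned algorithms. All numerical arguments passed to the routines have $O(\ell)$ bits.*

The proof uses the next lemma twice: once inside each cell and once for the whole game.

**Lemma 3.2.** *Let $Q=[-1,1]^d$, $M\ge1$, $0<\zeta<1$ and $\ell'=\log(2dM/\zeta)$. Suppose that each query $y_i\in Q$ is answered by an affine function $h_i$. Its coefficients are bounded by $M$ in absolute value and are available to $O(\ell')$ digits. With $O(d^2\ell')$ queries, one can find convex weights $\lambda_i$ such that*
$$\sum_i\lambda_ih_i(y)\le\max_i h_i(y_i)+\zeta\qquad\text{for all }y\in Q.$$
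*Queries and weights have $O(\ell')$ digits. The work is $d^7\mathrm{poly}(\ell')$ operations on $O(d^2\ell')$-bit numbers.*

The first use converts a signed direction $y$ into a nonnegative measure.

**Lemma 3.3.** *Given a cell $c$, $y\in[-1,1]^r$, $0<b\le rU^2+3$ and $0<\zeta<1$, one can compute $x^*\in[0,U]^r$ and a measure $\mu\ge0$ on $\mathcal F_c$ such that*
$$\langle x^*,f_c(F)\rangle\le b+2\eta\qquad\text{for all }F\in\mathcal F_c,\tag{1}$$
$$\langle x-x^*,y\rangle\le\zeta+\sum_F\mu(F)\big(\langle x,f_c(F)\rangle-b\big)\qquad\text{for all }x\in[0,U]^r.\tag{2}$$
*The work, the number of local searches and the number of atoms are polynomial in $r$, $\ell$ and $\log(1/\zeta)$.*

*Proof of Theorem 3.1.* Put $\zeta=\eta/(4U)$. We first describe a test for a level $b$.

Run Lemma 3.2 on $[-1,1]^d$ with accuracy $\zeta$. To answer a query $y=(y_1,\dots,y_m)$, apply Lemma 3.3 to each $y_c$ with accuracy $\zeta/m$. Concatenate the resulting vectors into $x$, add the resulting measures to obtain $\mu$, and compute a best response $A$ to $\mu$. Answer with the function
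$$h(y')=\langle a(A)-x,y'\rangle.$$
Write $A_i$ and $x^i$ for the objects produced at query $i$. After obtaining the weights, estimate
$$D=\Big\|\sum_i\lambda_i\big(a(A_i)-x^i\big)\Big\|_1$$
to within $\zeta$. Accept if the estimate is at most $3\zeta$.

Suppose $b\ge\beta+2\eta$. Every best response satisfies $u(A,\mu)\le(\beta+\eta)|\mu|$. Sum (2) over the cells, evaluating it at $a_c(A)$ in cell $c$. Property 1 gives
$$h(y)\le\zeta+u(A,\mu)+(\eta-b)|\mu|\le\zeta.$$
Lemma 3.2 then yields $D\le2\zeta$, so the test accepts.

Conversely, suppose the test accepts, so that $D\le4\zeta$. Let $A'$ play $A_i$ with probability $\lambda_i$. By Property 1 and (1), every $F$ satisfies
$$u(A',F)\le\eta+(b+2\eta)+UD\le b+4\eta.$$

Property 1 implies $\beta\le rU^2+\eta$, so the level $rU^2+3$ is accepted. Bisect over multiples of $\eta$, treating $0$ as rejected. After $O(\ell)$ tests we have an accepted level $b$ with $b-\eta$ rejected. Hence $b<\beta+3\eta$, and its mixture is $7\eta$-optimal. The operation counts follow from the two lemmas. ∎

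### 3.1 Mixtures of Known Distributions

**Definition 2.** A *$\kappa$-mixture problem* has known distributions $D_1,\dots,D_\kappa$. The adversary chooses $w$ in the probability simplex, and the $T$ inputs are drawn independently from $\sum_iw_iD_i$. Costs lie in $[0,C]$, and $\mathrm{OPT}(w)\ge1$ for every $w$. The problem is accessed through two oracles:

- The first returns an exact best response to a finitely supported rational prior on $w$.
- The second returns the expected cost $A(w)$, a rational number, for a given algorithm $A$ and rational $w$.

Both oracles take time polynomial in $T$, $\log C$ and the length of the query, and they return algorithms of polynomial description length.

**Theorem 3.4.** *Fix $\kappa\ge2$ and consider a $\kappa$-mixture problem.*

*(a) A $(1+\epsilon)$-approximate algorithm can be computed in time $\epsilon^{-(\kappa-1)/2}\,\mathrm{poly}(T,\log(C/\epsilon))$.*

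*(b) Suppose we are also given a list of algorithms that contains a Bayesian optimal algorithm for every $w$. Then an $\epsilon$-optimal algorithm can be computed in time polynomial in $T$, $\log(C/\epsilon)$ and the size of the list.*

When $\beta\le\mathrm{poly}(T)$, as the assumptions of HJS imply, rescaling $\epsilon$ makes the error in (a) additive. Part (a) uses a grid with spacing of order $\sqrt\epsilon$. This grid need not approximate individual payoffs to within $\epsilon$, but it does approximate their maximum.

**Lemma 3.5.** *There is an explicit set $G$ of $\epsilon^{-(\kappa-1)/2}\,\mathrm{poly}(T,\log(C/\epsilon))$ points, each with $O(\log(CT/\epsilon))$ bits, such that every randomized $A'$ satisfies*
$$\sup_wu(A',w)\le(1+\epsilon/2)\max_{w\in G}u(A',w).$$

*Proof of Theorem 3.4.* Let $\nu$ range over the $r=\binom{T+\kappa-1}{\kappa-1}$ possible counts of draws from the $\kappa$ components. Conditioning on these counts gives
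$$A(w)=\sum_\nu a_\nu(A)\binom T\nu w^\nu,\qquad 0\le a_\nu(A)\le C.\tag{3}$$
Thus a single cell, with $f_\nu(w)=\binom T\nu w^\nu/\mathrm{OPT}(w)$ and $U=\lceil C\rceil$, is an exact atlas. We recover $a(A)$ by polynomial interpolation at the points $\nu/T$. We obtain $\mathrm{OPT}(w)$ from a best response to the point mass at $w$. Choose $\eta\in(\epsilon/56,\epsilon/28]$.

For (a), restrict the adversary to $G$ and perform local search by scanning $G$. Theorem 3.1 and Lemma 3.5 give a ratio of at most $(1+\epsilon/2)(\beta+\epsilon/4)\le(1+\epsilon)\beta$.

For (b), keep the whole simplex and put $P(w)=\sum_\nu x_\nu\binom T\nu w^\nu$. For each listed algorithm $A$, use Fact A.3 to look for $w$ with $P(w)\ge(b+\eta/2)A(w)$. If there is none, then $P/\mathrm{OPT}<b+\eta$ everywhere. Otherwise round the point found to a rational point of the simplex. The function $P/\mathrm{OPT}$ is $O(C^2T)$-Lipschitz, so $O(\ell)$ digits preserve $P/\mathrm{OPT}\ge b$. This implements local search, and Theorem 3.1 applies. ∎

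The exponent in (a) cannot be reduced. Define the size of a best-response query to be its number of atoms, and the size of a cost query to be one.

**Theorem 3.6.** *Fix $\kappa\ge2$ and let $\epsilon\le1/256$ be rational. There is a family of $\kappa$-mixture problems with $T=2$ and $C=12$, all satisfying the four properties of HJS, for which the following holds. Any procedure that accesses the problem through the two oracles, and outputs a $(1+\epsilon)$-approximate algorithm with probability at least $2/3$, needs queries of total size $\Omega(\epsilon^{-(\kappa-1)/2})$ in the worst case.*

A running time polylogarithmic in $1/\epsilon$ must therefore use more of the problem's structure. We now find such structure in ski rental.

## 4 Prior-Independent Finite-Horizon Ski-Rental Problem

An instance consists of an integer $T$ and rationals $B$ and $\delta\in[0,1]$. The adversary chooses $p\in[\delta,1]$ with $p>0$, and we write $q=1-p$. Always continuing is optimal if $B\ge T$, and stopping on the first good day is optimal if $B\le1$. We therefore assume $1<B<T$. We consider only algorithms that never stop on a bad day, since postponing such a stop to the next good day increases the cost on no input.

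Let $L$ be $\log(2T/\epsilon)$ plus the encoding lengths of $B$, $\delta$ and $\epsilon$. In this section and Appendix C, $\tilde O$ hides factors polynomial in $L$.

**Theorem 4.1.** *Let $n=\min\{B,\epsilon^{-3}\}$. An $\epsilon$-optimal prior-independent ski-rental algorithm can be computed deterministically with $\tilde O(n^{7/2})$ arithmetic operations on $\tilde O(n)$-bit numbers. It is a mixture of $\tilde O(n)$ deterministic algorithms, each described by $\tilde O(n)$ integers.*

### 4.1 The Bayesian Optimum and Two Reductions

Consider the algorithm that stops on the first good day if it falls within the first $k$ days, and otherwise never stops. Its cost is
$$Y_k(p)=B-q^k\big(B-p(T-k)\big).$$

**Lemma 4.2.** *We have $\mathrm{OPT}(p)=\min_{0\le k\le T}Y_k(p)\ge\min\{pT,B-1\}$. The minimum is attained at $k=\max\{0,T-1-\lfloor(B-1)/p\rfloor\}$.*

**Lemma 4.3.** *Every algorithm satisfies $p\le A(p)\le pT^2$ and $u(A,p)\le T^2$. Moreover, $u(A,\cdot)$ is $2T^5$-Lipschitz on $(0,1]$.*

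The first reduction disposes of large stopping costs.

**Lemma 4.4.** *Suppose $B\ge27$, and let $h=\lceil B^{2/3}\rceil$. Stop on the $h$-th good day if it falls within the first $\lfloor hT/B\rfloor$ days, and otherwise never stop. This algorithm has ratio at most $1+3B^{-1/3}$.*

The second reduction bounds the number of good days that matter. Let $\eta$ be the largest power of two not exceeding $\epsilon/(T^2+9)$, and put
$$K=\lceil B\ln(1+1/\eta)\rceil=\tilde O(B).$$
Let $\mathcal A_K$ consist of the algorithms that stop no later than the $K$-th good day, if there is one.

**Lemma 4.5.** *For every algorithm, there is a randomized algorithm over $\mathcal A_K$ whose expected cost on each input is at most $1+\eta$ times as large.*

We also move $p$ away from the endpoints. Let $\rho$ be the largest power of two not exceeding $\eta/(4T^5)$. Round $\delta$ up to a multiple of $\rho$, clamp it to $[\rho,1-2\rho]$, and call the result $\delta'$. Set $J=[\delta',1-\rho]$. Its Hausdorff distance from the adversary's range is at most $2\rho$. By Lemma 4.3, replacing that range by $J$ changes every algorithm's ratio by at most $\eta$.

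### 4.2 Properties of the Restricted Game

We verify Properties 1–4 for the game on $\mathcal A_K\times J$. Costs are polynomials of degree up to $T$. However, bounding the number of good days makes them bounded on complex discs whose relative size does not depend on $T$. This gives a small atlas.

**Lemma 4.6.** *The restricted game satisfies Small-Atlas with $m=\tilde O(\sqrt K)$, $r=O(L)$ and $\log U=O(L)$. The cells are intervals. The vector $a_c(A)$ lists the costs of $A$ at $r$ interpolation nodes, and $f_c(p)$ lists the Lagrange basis polynomials at $p$ divided by $\mathrm{OPT}(p)$.*

The benchmark may have on the order of $T$ polynomial pieces, which is too many to enumerate. We instead treat the index of the piece as a second variable.

**Lemma 4.7.** *Local search at levels $b\le2^{O(L)}$ takes time $\mathrm{poly}(L)$ and returns points with $O(L)$ bits.*

Finally, best responses have short descriptions.

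**Definition 3.** A *threshold algorithm* is given by integers $0\le t_1\le\dots\le t_K=T$. If it has not stopped earlier, it stops on the $k$-th good day exactly when that day is at most $t_k$.

**Lemma 4.8.** *For a measure with $s$ atoms in $J$, specified with $O(L)$-bit numbers, a threshold algorithm satisfying Property 3 can be found in time $\tilde O(sK^2)$. The cost of a threshold algorithm at an interpolation node can be computed to $O(L)$ digits in time $\tilde O(K^2)$.*

*Proof of Theorem 4.1.* If $B\ge27\epsilon^{-3}$, output the algorithm of Lemma 4.4. It is $\epsilon$-optimal because $\beta\ge1$.

Otherwise $K=\tilde O(n)$, and we apply Theorem 3.1 to the restricted game. Lemma 4.2 lets us evaluate $f_c$ in time $\mathrm{poly}(L)$. There are $\tilde O(m^2)$ best responses and profiles, each costing $\tilde O(mK^2)$. Since $m=\tilde O(\sqrt K)$, the total work is
$$\tilde O(m^3K^2+m^3+m^7)=\tilde O(K^{7/2}),$$
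on numbers with $\tilde O(m^2)=\tilde O(K)$ bits. The output mixes $\tilde O(m^2)$ threshold algorithms.

By Lemmas 4.3 and 4.5, restricting to $\mathcal A_K$ raises the value by at most $\eta T^2$. Passing to $J$ and back costs at most $2\eta$, and solving the restricted game costs $7\eta$. The final ratio is at most $\beta+(T^2+9)\eta\le\beta+\epsilon$. ∎

## 5 Conclusion

For prior-independent ski rental, a polynomial dependence on either the horizon or the inverse accuracy can be made polylogarithmic. For mixtures of a fixed number $\kappa$ of distributions, accessed through best-response and cost oracles, the optimal exponent of $1/\epsilon$ is $(\kappa-1)/2$. Our ski-rental bound is not polynomial in $\log B$ and $\log(1/\epsilon)$ simultaneously. Whether such a bound is possible remains open.

## A Preliminaries

**Fact A.1** (Grötschel et al., 1988, Theorem 3.2.1 and its proof). *Start the central-cut ellipsoid method from a ball of radius $R\ge1$ in $\mathbb R^d$. At each step, supply a rational halfspace whose boundary passes through the current center. The ellipsoid always contains the points of the ball that satisfy all cuts. Its volume falls below $v<1$ within $N=O(d\log(1/v)+d^2\log 2R)$ steps. Each step takes $O(d^2)$ operations at a precision of $O(N)$ bits.*

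**Fact A.2** (Vaidya, 1990). *A linear program with integer data and at most $N$ variables and constraints can be solved with $O(N^3\Lambda)$ operations on $O(\Lambda)$-bit numbers. Here $2^\Lambda$ bounds $N$, the data, and all subdeterminants of the constraint matrix in absolute value.*

**Fact A.3** (Collins, 1975). *Consider a system of rational polynomial inequalities in a fixed number of real variables. In time polynomial in the number of inequalities, their degrees and their coefficient lengths, one can decide feasibility and find an algebraic solution to any requested number of digits, at a further cost polynomial in that number. One can also write the projection of the solution set onto a coordinate as a union of points and intervals with algebraic endpoints.*

We also use near-linear-time integer multiplication, and the evaluation of logarithms and exponentials in time polynomial in the precision.

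## B Proofs for Section 3

*Proof of Lemma 3.2.* Round the coefficients of each answer toward zero, obtaining $\tilde h_i$ with $|\tilde h_i-h_i|\le\zeta/8$ on $Q$. Let $\sigma$ be the largest power of two not exceeding $\zeta/(8dM)$.

Run the ellipsoid method from the ball of radius $d$ about the origin. If its center $z$ is outside $Q$, cut parallel to a violated facet. Otherwise round $z$ toward zero to a point $y_i\in\sigma\mathbb Z^d$, query $y_i$, and retain the halfspace $\{\tilde h_i\ge\tilde h_i(z)\}$. Halt if $\tilde h_i$ is constant or the volume falls below $\sigma^d$. By Fact A.1, there are $N=O(d^2\ell')$ steps.

Let $v=\max_ih_i(y_i)$. At the center $z$ that produced query $i$, we have $\tilde h_i(z)\le v+\zeta/4$. Suppose some $y\in Q$ had $\tilde h_i(y)>v+\zeta/2$ for every $i$. Then no $\tilde h_i$ would be constant, and a cube of side $\sigma$ in $Q$ containing $y$ would survive every cut. This contradicts the volume bound. By the minimax theorem,
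$$\min_\lambda\max_{y\in Q}\sum_i\lambda_i\tilde h_i(y)\le v+\zeta/2.$$

Write $\tilde h_i(y)=c_i+\langle g_i,y\rangle$. The left side is the minimum of $\sum_i\lambda_ic_i+\|\sum_i\lambda_ig_i\|_1$ over the simplex. This is a linear program with $O(N)$ variables and only $O(d)$ constraints other than sign constraints. After scaling to integers, its entries have $O(\ell')$ bits and its subdeterminants have $O(d\ell')$ bits. Fact A.2 solves it with $O(d^7\ell'^4)$ operations. Rounding $\lambda$ to $O(\ell')$ digits and restoring the exact $h_i$ each cost at most $\zeta/8$. ∎

*Proof of Lemma 3.3.* Put $H=3rU/\eta$. Apply Lemma 3.2 to the cube $[0,U]^r$, after rescaling. At a query $x_i$, call local search at level $b+\eta$.

- If it returns $F_i$, answer $h_i(x)=\langle x,y\rangle-H(\langle x,f_c(F_i)\rangle-b)$. Then $h_i(x_i)\le rU-3rU\le-2$.
- Otherwise answer $h_i(x)=\langle x,y\rangle$. In this case $x_i$ satisfies (1).

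Every answer has $h_i(0)\ge0$, so Lemma 3.2 gives $\max_ih_i(x_i)\ge-\zeta$. The maximum is therefore attained at a query of the second kind, which we take as $x^*$. Give each $F_i$ mass $H\lambda_i$. The conclusion of Lemma 3.2 is now exactly (2). ∎

*Proof of Lemma 3.5.* Put $\rho=\epsilon/(20CT)$, and let $\tau$ be the largest power of two not exceeding $\sqrt\epsilon/T$. Define
$$\Gamma=\{2^{-i}(1+j\tau):1\le i\le\lceil\log_2(\kappa/\rho)\rceil,\ 0\le j\le1/\tau\}.$$
Consecutive elements of $\Gamma$ have ratio at most $1+\tau$. Let $G$ consist of the vectors in $\Gamma^\kappa$ having a coordinate equal to one, normalized to sum to one. Then $|G|\le\kappa|\Gamma|^{\kappa-1}$, as required.

Fix $w$ and let $w'=(1-\rho)w+\rho\mathbf 1/\kappa$. The two input distributions are within total variation distance $T\rho$. Thus expected costs change by at most $\epsilon/20$. Since they are at least one,
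$$u(A',w)\le(1+\epsilon/20)^2u(A',w').$$

Use (3) to extend costs homogeneously to positive vectors. Payoffs are then invariant under scaling, so rescale $w'$ to have largest coordinate one. Round each coordinate randomly to a neighboring element of $\Gamma$, preserving the expectation of its logarithm. Call the result $\tilde w$.

For each $\nu$, the variable $\ln(\tilde w^\nu/w'^\nu)$ has mean zero and lies in an interval of length at most $T\tau\le\sqrt\epsilon$. Jensen's inequality and Hoeffding's lemma give
$$w'^\nu\le\mathbf E[\tilde w^\nu]\le e^{\epsilon/8}w'^\nu.$$
The coefficients in (3) are nonnegative, so $\mathbf E[A'(\tilde w)]\ge A'(w')$. Applying the upper bound to an algorithm that is optimal at $w'$ gives $\mathbf E[\mathrm{OPT}(\tilde w)]\le e^{\epsilon/8}\mathrm{OPT}(w')$. Hence
$$u(A',w')\le e^{\epsilon/8}\frac{\mathbf E[A'(\tilde w)]}{\mathbf E[\mathrm{OPT}(\tilde w)]}\le e^{\epsilon/8}\max_{g\in G}u(A',g).$$
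Finally, $(1+\epsilon/20)^2e^{\epsilon/8}\le1+\epsilon/2$. ∎

*Proof of Theorem 3.6.* Put $\gamma=256\epsilon$ and $N=\lfloor\gamma^{-1/2}\rfloor$. Let $\Theta$ be the points of the simplex whose coordinates are multiples of $1/N$. A hidden function $\phi:\Theta\to\{0,1\}$ marks either no point or exactly one point.

The inputs $X_1,X_2$ are standard basis vectors of $\mathbb R^\kappa$, drawn with probabilities $w$. An algorithm commits to one action before seeing them. The *safe* action costs $5$. The *risky* action $\theta\in\Theta$ costs
$$4+4\langle X_1-\theta,X_2-\theta\rangle-\gamma\phi(\theta)\in[1,12].$$
Its expected cost is $4+4\|w-\theta\|_2^2-\gamma\phi(\theta)$. Payoffs are bounded and uniformly Lipschitz in $w$, so small covers exist and utilities are bounded.

Some point of $\Theta$ lies within $\sqrt\kappa/N$ of any $w$, and $\gamma\le N^{-2}$. Every best risky action therefore lies within $\sqrt{\kappa+1}/N$ of $w$, where there are only $O(1)$ candidates. Against a prior $\mu$, the same holds with $w$ replaced by its mean under weights proportional to $\mu(w)/\mathrm{OPT}(w)$. A query of size $s$ can thus be answered efficiently by reading $O(s)$ values of $\phi$.

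Let $z$ be the total probability that a $(1+\epsilon)$-approximate algorithm assigns to risky actions. We show that $z$ reveals whether a point is marked.

*No marked point.* Here $\mathrm{OPT}\ge4$, with equality at the vertices of the simplex. The safe action has ratio $5/4$. Averaged over the vertices, each risky action costs at least $4+4(1-1/\kappa)\ge6$. Hence $(5+z)/4\le(1+\epsilon)5/4$, so $z\le5\epsilon$.

*One marked point $\theta^*$.* Put $\alpha=5/(4-\gamma)$, so that $5/4+5\gamma/16\le\alpha\le5/3$. Consider playing $\theta^*$ with probability $\gamma/8$ and the safe action otherwise.

- Where $\theta^*$ costs at most $4$, it is optimal. The payoff of the mixture is then at most $(1-\gamma/8)\alpha+\gamma/8\le\alpha-\gamma/32$.
- Elsewhere $\mathrm{OPT}\ge4$, and the payoff is at most $5/4+7\gamma/32\le\alpha-\gamma/32$.

Thus $\beta\le\alpha-\gamma/32$. At $w=\theta^*$, an algorithm with risky probability $z$ has payoff at least $(5-2z)/(4-\gamma)\ge\alpha-z$. Therefore $z\ge\gamma/32-2\epsilon=6\epsilon$.

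The procedure consequently decides whether $\phi$ has a mark. Doing so with probability $2/3$ requires $\Omega(|\Theta|)=\Omega(\epsilon^{-(\kappa-1)/2})$ reads. ∎

## C Proofs for Section 4

*Proof of Lemma 4.2.* Let $v_j$ be the optimal cost with $j$ days left. Then $v_0=0$ and $v_{j+1}=p\min\{B,1+v_j\}+qv_j$. It follows that $v_j=jp$ up to $j_0=\lfloor(B-1)/p\rfloor+1$, where $B-1<v_{j_0}\le B$. Thereafter $B-v_{j+1}=q(B-v_j)$. This gives the stated minimizer and the lower bound. Every $Y_k$ is the cost of an algorithm, so none is smaller than $v_T$. ∎

*Proof of Lemma 4.3.* Let $c_t\in[0,B]$ be the amount the algorithm would pay on day $t$ if that day were good. It depends only on earlier days, and $c_1\ge1$. Therefore
$$A(p)/p=\sum_t\mathbf E_p[c_t]\in[1,T^2].$$
By coupling the inputs, each summand is $BT$-Lipschitz in $p$, so the sum is $T^3$-Lipschitz. Both bounds pass to the minimum $\mathrm{OPT}(p)/p$. The quotient is thus at most $T^2$ and has Lipschitz constant at most $T^3+T^5$. ∎

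*Proof of Lemma 4.4.* Put $x=pT/B$. Let $S$ count the good days among the first $\lfloor hT/B\rfloor\le T$ days, and let $\pi=\Pr[S\ge h]$. Then $xh-1\le\mathbf E[S]\le xh$ and $\mathrm{Var}(S)\le xh$. Conditioning on $S<h$ cannot raise the expected number of good days. Hence
$$A(p)\le\pi(B+h-1)+(1-\pi)xB.$$

Suppose $x\le1$. Markov's inequality gives $\pi\le x$, and Chebyshev's gives $\pi(1-x)^2\le x/h$. Multiplying, we get $\pi(1-x)\le x/\sqrt h$. Therefore
$$A(p)/(xB)\le1+h^{-1/2}+(h-1)/B.$$

Suppose $x>1$. Chebyshev's inequality gives $(1-\pi)(x-1)^2\le x/h$. Thus $(1-\pi)(x-1)$ is at most $\sqrt{2/h}$ when $x\le2$, and at most $2/h\le\sqrt{2/h}$ when $x\ge2$. Therefore
$$A(p)/B\le1+\sqrt{2/h}+(h-1)/B.$$

Put $y=B^{-1/3}\le1/3$. Lemma 4.2 gives $\mathrm{OPT}(p)\ge(1-y^3)B\min\{x,1\}$. In both cases the ratio is at most $(1+(1+\sqrt2)y)/(1-y^3)\le1+3y$. ∎

*Proof of Lemma 4.5.* Draw an independent positive integer $Z$ with
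$$z_j:=\Pr[Z\le j]=\min\Big\{1,\ \eta\Big(\big(\tfrac B{B-1}\big)^j-1\Big)\Big\}.$$
Since $B/(B-1)\ge e^{1/B}$, we have $Z\le K$. Follow the given algorithm, but stop on the $Z$-th good day if it has not already stopped.

Fix the input and the given algorithm's random choices. If it pays $1$ on the $j$-th good day, the modified algorithm pays in expectation
$$B(z_j-z_{j-1})+1-z_j=1+(B-1)z_j-Bz_{j-1}\le1+\eta.$$
If it pays $B$ on that day, the modified algorithm pays at most $B$. Summing over the days proves the claim. ∎

*Proof of Lemma 4.6.* Fix $A\in\mathcal A_K$ and $p_0\in J$. Put $q_0=1-p_0$ and $R=p_0q_0/(2\sqrt K)$. Summing over the terminal histories of $A$ expresses its cost polynomial as a nonnegative combination of terms $z^k(1-z)^j$ with $k\le K$.

Let $z=x+\mathrm iy$ satisfy $|z-p_0|\le R$. Then $x\ge p_0/2$ and $1-x\ge q_0/2$. Setting $p'=1-|1-z|$, we obtain
$$|z|\le x+\frac{y^2}{2x}\le x\Big(1+\frac1{2K}\Big),\qquad p'\ge x-\frac{y^2}{2(1-x)}\ge x\Big(1-\frac1{2K}\Big).$$
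Since $p'\in(0,1)$ and $|1-z|=1-p'$, comparing term by term gives
$$|A(z)|\le\Big(\frac{2K+1}{2K-1}\Big)^KA(p')\le3T^2.\tag{4}$$

Let $\Delta$ be the largest power of two not exceeding $R/4$. Take $[p_0,p_0+\Delta]\cap J$ as a cell. Begin at $p_0=\delta'$ and continue from $p_0+\Delta$ until $J$ is covered. Each step increases $\ln(p/q)$ by $\Omega(1/\sqrt K)$, so $m=O(\sqrt K\log(1/\rho))$. All endpoints have $O(L)$ bits.

Choose $r$ equally spaced nodes spanning $[p_0,p_0+\Delta]$, and let $\psi_0,\dots,\psi_{r-1}$ be their Lagrange basis. The product formula gives $|\psi_i|\le\binom{r-1}i$ on this interval, so $\sum_i|\psi_i|\le2^{r-1}$.

By (4) and Cauchy's estimate, the Taylor polynomial of $A$ at $p_0$ of degree $r-1$ has error at most $4T^24^{-r}$ on the interval. Interpolation reproduces that polynomial exactly. Its error for $A$ is therefore at most
$$(1+2^{r-1})\,4T^24^{-r}\le4T^22^{-r}.$$
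Choose $r=O(L)$ so that this is at most $\eta\rho$. Dividing by $\mathrm{OPT}(p)\ge\rho$ proves Property 1 with $U=T^22^r/\rho$. ∎

*Proof of Lemma 4.7.* Put $P(p)=\sum_ix_i\psi_i(p)$, so that $\langle x,f_c(p)\rangle=P(p)/\mathrm{OPT}(p)$. Set
$$b'=b+\eta/2,\qquad\xi=\frac{\eta\rho}{8b'},\qquad\Lambda=\lceil\ln(4T/\xi)\rceil,\qquad k_0=\min\{T,\lceil\Lambda/p_0\rceil\}.$$
For $\Lambda/p_0\le k\le T$, we have $|Y_k(p)-B|\le Te^{-\Lambda}\le\xi/4$ throughout the cell. Restricting the minimum in Lemma 4.2 to $k\le k_0$ thus changes it by at most $\xi/2$.

On the cell, $p\le9p_0/8$ and $|\ln q|\le2p\ln(2/\rho)$. Hence $|k\ln q|=O(L^2)$ for $k\le k_0$. Also $(p-p_0)/q_0\le1/8$. We may therefore approximate
$$\ln q=\ln q_0+\ln\big(1-(p-p_0)/q_0\big)$$
to within $\xi/(16T^2)$ by a rational polynomial of degree $O(L)$. In $q^k=\exp(k\ln q)$, substitute this polynomial and truncate the exponential series at degree $O(L^2)$. We obtain a polynomial $\hat Y(p,k)$, with degree and coefficient length $\mathrm{poly}(L)$, that is within $\xi/2$ of $Y_k(p)$. Consequently,
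$$\Big|\min_{k\in\{0,\dots,k_0\}}\hat Y(p,k)-\mathrm{OPT}(p)\Big|\le\xi$$
on the cell.

Now allow $k$ to be real. Use Fact A.3 to project onto the $k$-axis the set
$$\{(p,k):p\in\mathcal F_c,\ 0\le k\le k_0,\ P(p)\ge b'\hat Y(p,k)\}.$$
Check whether any of the resulting points or intervals contains an integer.

If none does, then $P\le b'\,\mathrm{OPT}+\eta\rho/8\le(b+\eta)\mathrm{OPT}$ on the cell, and we report this. Otherwise fix such an integer and use Fact A.3 to find a corresponding $p$. It satisfies $P(p)\ge b\,\mathrm{OPT}(p)+\eta\rho/4$. Both $P$ and $b\,\mathrm{OPT}$ are $2^{O(L)}$-Lipschitz on the cell. Rounding $p$ within the cell to $O(L)$ digits therefore preserves $P(p)\ge b\,\mathrm{OPT}(p)$. ∎

*Proof of Lemma 4.8.* Any threshold algorithm will do if $\mu=0$. Otherwise normalize $\mu$ to have masses $\mu_j$ at points $p_j$, with total mass one. Let $w_j$ be probabilities proportional to $\mu_j/\mathrm{OPT}(p_j)$. The normalizing sum is at most $1/\rho$. It therefore suffices to minimize the expected cost under the prior $w$ to within $\eta\rho$.

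*Monotonicity.* After $t$ days with $k$ good ones, the posterior is proportional to $w_jp_j^kq_j^{t-k}$. This expression defines a distribution even when $k>t$, and we include those formal states. Its mean $\pi(k,t)$ is nondecreasing in $k$, because raising $k$ reweights the posterior by the increasing function $p/q$.

For $0\le k<K$, let $V(k,t)$ be the optimal expected future cost within $\mathcal A_K$, given that the algorithm has not stopped. Then $V(k,T)=0$ and
$$V(k,t)=\pi(k,t)\,W(k+1,t+1)+(1-\pi(k,t))\,V(k,t+1),\tag{5}$$
where $W(K,t)=B$ and $W(k,t)=\min\{B,1+V(k,t)\}$ for $k<K$. In particular, $V\le B$.

We claim that $V$ is nondecreasing in $k$ and nonincreasing in $t$. Suppose monotonicity in $k$ holds at time $t+1$. Then $W(\cdot,t+1)$ is nondecreasing, and $V(k,t+1)\le W(k+1,t+1)$. The right side of (5) is consequently nondecreasing in $k$ and at least $V(k,t+1)$. Backward induction proves both claims.

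*Choosing thresholds.* Let $\hat V$ and $\hat W$ be the corresponding quantities for the threshold algorithm being constructed. They obey (5), with $\hat W(k,t)=B$ for $t\le t_k$ and $\hat W(k,t)=1+\hat V(k,t)$ for $t>t_k$. The function $\hat V(k,\cdot)$ depends only on $t_{k+1},\dots,t_K$, and $\hat V\ge V$.

Put $\xi=\eta\rho/K$. For $k=K-1,\dots,1$, compare $\xi$-accurate estimates of $1+\hat V(k,t)$ with $B$. Bisect between the sentinels $t=0$, labelled "stop", and $t=t_{k+1}+1$, labelled "continue". Whether or not the estimates are monotone, $O(L)$ comparisons find $t_k\le t_{k+1}$ such that:

1. either $t_k=0$ or $1+\hat V(k,t_k)\ge B-\xi$;
2. either $t_k=t_{k+1}$ or $1+\hat V(k,t_k+1)\le B+\xi$.

It follows that
$$1+V(k,t)\le B+\xi\qquad\text{for }t_k<t\le T.\tag{6}$$
If $t_k<t_{k+1}$, this follows from condition 2 and monotonicity in $t$. If $t_k=t_{k+1}$, it follows from (6) for $k+1$ and monotonicity in $k$; the statement is vacuous when $t_k=T$.

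Let $e_k=\max_t(\hat V(k,t)-V(k,t))$, so that $e_{K-1}=0$. For $1\le t\le t_k$, condition 1 gives
$$1+V(k,t)\ge1+V(k,t_k)\ge B-\xi-e_k.$$
For $t>t_k$, inequality (6) gives $1+V(k,t)\le W(k,t)+\xi$. In either case, $\hat W(k,t)-W(k,t)\le e_k+\xi$. Unrolling (5) in $t$ now yields $e_{k-1}\le e_k+\xi$. Hence $e_0\le K\xi=\eta\rho$, as required.

*Evaluation.* Fix $p$ and put $t_0=0$. Let $Z_k(i)$ be the expected total cost, given that the algorithm has continued through day $t_k$ and has seen $i$ good days. Then $Z_K(i)=i$ for $i<K$.

During days $t_k+1,\dots,t_{k+1}$, an algorithm that has seen at most $k$ good days stops exactly when its count reaches $k+1$. Its total cost is then $k+B$. With $g=t_{k+1}-t_k$, we therefore have, for $i\le k<K$,
$$Z_k(i)=k+B+\sum_{j=i}^k\binom g{j-i}p^{j-i}q^{g-j+i}\big(Z_{k+1}(j)-k-B\big).\tag{7}$$
In particular, $A(p)=Z_0(0)$.

Each step of (7) is one convolution of length at most $K$. The binomial probabilities can be computed through logarithms in time $\tilde O(K)$. The convolution takes time $\tilde O(K)$ in fixed-point arithmetic, by integer multiplication. Its weights sum to at most one, so rounding errors add over the $K$ steps and $O(L)$ digits suffice. This gives $A(p)$ in time $\tilde O(K^2)$.

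While choosing thresholds, maintain the array $Z_{k+1}$ for each atom. For $t\le t_{k+1}$, the value $\hat V(k,t)$ is the posterior average of
$$B+q^{t_{k+1}-t}\big(Z_{k+1}(k)-k-B\big).$$
The logarithms of the unnormalized posterior weights have magnitude $2^{O(L)}$. Subtracting their maximum before exponentiating gives this average to $O(L)$ digits in time $\tilde O(s)$. The $O(KL)$ comparisons and the $sK$ convolutions together take time $\tilde O(sK^2)$. ∎
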